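# Multiple Kernel Learning via Multi-Epochs SVRG: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the theorem of Alioscha-Perez, Oveneke, Jiang and Sahli that $\log(1/\varepsilon)$ epochs of stochastic variance reduced gradients (SVRG) solve $\ell_p$-norm multiple kernel learning (MKL) with work $O((n+F^{1/q}\kappa)\log\frac1\varepsilon)$. A two-kernel example shows that the theorem is false for their algorithm. After changing the inner update, we recover the same accuracy in the same number of epochs, and the same work bound for every fixed $p$. The bound holds in general when work is counted per sample, and for normalized kernels when each kernel update is counted separately. All steps are in closed form, and the proof cites no convergence theorem.

## 1 Introduction

An $\ell_p$-norm MKL method learns a predictor and a combination of $F$ kernels from $n$ samples. Let $\frac1p+\frac1q=1$ and let $\kappa$ be the condition number. Theorem 1 of [1] asserts that alternating SVRG epochs with updates of the combination reduces the expected objective gap by a factor $\varepsilon$ in $\log(1/\varepsilon)$ epochs, each of cost $O(n+F^{1/q}\kappa)$. Its proof invokes Theorems 4 and 6 of [4], which concern one fixed objective. In [1], however, the objective and its minimizer change after every epoch.

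In this work, we show that **the theorem as printed is false**, and we give a short proof of a corrected version. We keep the hypotheses, the range $1<p<\infty$, the arbitrary starting point, the accuracy guarantee and the number of epochs. Three things differ.

1. The SVRG step is applied to $w^k/d^k$ in place of $w^k$, with one step size and one stopping time for all kernels. No choice of step sizes or epoch lengths rescues the original update (Proposition 2).
2. When each kernel update is charged separately, as in [1], our work bound needs a condition that normalized kernels satisfy. Some condition is necessary (Proposition 3). None is needed when sample gradients are counted.
3. The term $F^{1/q}\kappa$ carries a factor $C_q=q\log(20q)$, which is bounded on every range $p\ge p_0>1$. We do not obtain a constant that is uniform as $p\to1$.

## 2 Related Works

Linear convergence for this problem is not itself new. The squared group norm is strongly convex [8], so Prox-SVRG [5] and Prox-SDCA [7] both apply (Table 1). These are the closest valid results we know. Prox-SVRG requires the exact proximal map of a non-separable regularizer. Its proof, even in the short form [6], must control the correlation between the gradient noise and the new iterate. Prox-SDCA has closed-form steps, but requires linear predictors and is analyzed through conjugates of the losses. Our proof needs none of these, nor the adaptive schedule of [1]. It evaluates one convex function on the two sides of the update equation.

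| Method | Step | Inner steps, each involving all $F$ kernels |
|---|---|---|
| Prox-SVRG [5, 6] | proximal subproblem | $O(q\kappa\log\frac1\varepsilon)$ |
| Prox-SDCA [7] | closed form | $O(K\log\frac K\varepsilon)$, with $K=n+qF^{1/q}\kappa_1$ |
| This work | closed form | $O(C_q(1+F^{1/q}\kappa_1)\log\frac1\varepsilon)$ |

Table 1: Here $\kappa_1\le\kappa$ is the single-kernel condition number, which can be taken to be $\kappa/F$ for normalized kernels. For Prox-SDCA, $\varepsilon$ is an absolute error.

Most ingredients have earlier sources. The formulation comes from [2], the gradient estimator and its second-moment bound from [3, 5], and the geometric stopping rule from [4]. Updating a dual vector through a group norm was used for MKL in [9], and variance-reduced mirror descent is studied in [10, 11]. Proposition 1(a) is classical [8]. Proposition 1(b) is related to the approximate symmetry of Bregman distances [12], and its proof adapts the comparison of Rényi divergences of different orders [13]. Proposition 3 uses Nesterov's chain function [14] and the notion of a zero-respecting method [15]. Our statements about the original algorithm concern [1] only; we have not examined its journal sequel [16].

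Section 3.1 gives the algorithm and Section 3.2 its complete analysis. Section 3.3 contains the two negative results, on which that analysis does not depend.

## 3 Proposed MKL via Multi-Epochs Mirror SVRG

### 3.1 Problem Formulation and Solution

Let $w=(w^1,\dots,w^F)$ have blocks in finite-dimensional Euclidean spaces, such as the spans of the training features. Write $|\cdot|$ for the norm of a block and $\|w\|_a=(\sum_k|w^k|^a)^{1/a}$. Let $f_t(w)=\ell(w,x_t,y_t)$ be convex and differentiable, and let $f=\frac1n\sum_tf_t$. The problem is

$$\min_{w,\ d\ge0,\ \|d\|_p\le1}\ \frac1n\sum_{t=1}^n g_t(w,d),\qquad g_t(w,d)=\frac\lambda2\sum_{k=1}^F\frac{|w^k|^2}{d^k}+f_t(w),\tag{1}$$

with $\lambda>0$, $0/0=0$, and $x/0=\infty$ for $x>0$.

**Smoothness.** We read the smoothness hypothesis of [1] per sample, as [4] requires. We need it only in a weak form: for at least one feasible $d>0$, every $g_t(\cdot,d)$ is $L$-smooth. Put $\kappa=L/\lambda$. Then each $f_t$ is $L$-smooth. Moreover $\kappa\ge F^{1/p}$, because $L\ge\lambda/d^k$ for all $k$ and some $d^k\le F^{-1/p}$.

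Let $L_1\in(0,L]$ satisfy

$$f_t(w+u)\le f_t(w)+\langle\nabla f_t(w),u\rangle+\tfrac{L_1}2\|u\|_2^2\quad\text{whenever $u$ has only one nonzero block,}\tag{2}$$

and put $\kappa_1=L_1/\lambda$. The choice $L_1=L$ is always valid.

We call the kernels *normalized* if $f_t$ depends only on a prediction $\langle w,\phi_t\rangle$, and $|\phi_t^k|^2=K_k(x_t,x_t)$ does not depend on $k$. Gaussian kernels are an example. In this case $L_1=L/F$ is valid. Indeed, projecting a one-block vector $u$ onto $\phi_t$ changes neither $f_t(w+u)$ nor $\langle\nabla f_t(w),u\rangle$, and the projection has squared norm at most $\|u\|_2^2/F$.

**Eliminating $d$.** Let $r=\frac{2p}{p+1}$, the exponent conjugate to $2q$. Hölder's inequality gives $\sum_k|w^k|^2/d^k\ge\|w\|_r^2$ for feasible $d$, with equality at the coefficients of [1, 2]:

$$d^k=\big(|w^k|/\|w\|_r\big)^{2/(p+1)}.\tag{3}$$

So (1) amounts to minimizing $g=\lambda\Omega+f$, where $\Omega(w)=\frac12\|w\|_r^2$. This function is coercive, and $w_*$ denotes its minimizer.

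The conjugate of $\Omega$ is $\Phi(\theta)=\frac12\|\theta\|_{2q}^2$. Both are continuously differentiable, and their gradients are inverse maps. Call $(w,\theta)$ a *pair* if $w=\nabla\Phi(\theta)$. Apart from the pair $(0,0)$, this means

$$w^k=d^k\theta^k,\qquad d^k=\big(|\theta^k|/\|\theta\|_{2q}\big)^{2q-2}.\tag{4}$$

Substitution shows that $\|w\|_r=\|\theta\|_{2q}$, that $\|d\|_p=1$, and that $d$ agrees with (3). The Fenchel gap

$$Z(w,\theta)=\Omega(w)+\Phi(\theta)-\langle\theta,w\rangle$$

is always nonnegative, and it vanishes on pairs.

The descent parameters are fixed once:

$$s=2q-1,\quad M=\lambda+F^{1/q}L_1,\quad h=\frac1{30sM},\quad\rho=1+h\lambda,\quad m=\Big\lceil\frac{\log(20q)}{\log\rho}\Big\rceil.\tag{5}$$

> **Algorithm 1: Semi-Stochastic Mirror MKL**
>
> **Require:** $p,\lambda,L_1,\varepsilon$ and any $w_0$.
>
> **For** $j=1,\dots,J=\lceil\log(1/\varepsilon)\rceil$:
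> 1. Set $\omega_0=w_{j-1}$ and $\theta_0=\nabla\Omega(\omega_0)$, and compute $\nabla f(\omega_0)$.
> 2. Draw $T\in\{0,\dots,m-1\}$ with probability proportional to $\rho^T$.
> 3. For $i=0,\dots,T-1$, draw a sample $t$ uniformly and independently, and set
> $$\theta_{i+1}=\tfrac1\rho\Big(\theta_i-h\big[\nabla f_t(\omega_i)-\nabla f_t(\omega_0)+\nabla f(\omega_0)\big]\Big),\qquad\omega_{i+1}=\nabla\Phi(\theta_{i+1}).$$
> 4. Set $w_j=\omega_T$.
>
> **Return** $w_J$ and its coefficients (3), or any feasible $d$ if $w_J=0$.

By (4), an inner step takes a constant number of vector operations per kernel. The coefficients are optimal for the current iterate at all times, so every epoch works on the same function $g$.

### 3.2 Convergence Analysis

**Proposition 1:** For all pairs $(w,\theta)$, $(w',\theta')$ and every vector $u$:

(a) $\Phi(\theta+u)\le\Phi(\theta)+\langle w,u\rangle+\frac s2\|u\|_{2q}^2$;

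(b) $Z(w',\theta)\le2s\,Z(w,\theta')$.

*Proof.* (a) Write $\Phi=\frac12S^{1/q}$ with $S=\sum_k|\theta^k|^{2q}$, and differentiate twice in the direction $u$. Away from the origin, concavity of $S\mapsto S^{1/q}$ and then Hölder's inequality give

$$\Phi''\le\tfrac1{2q}S^{1/q-1}S''\le s\sum_kd^k|u^k|^2\le s\|u\|_{2q}^2 .$$

A line meets the origin at most once and $\Phi$ is $C^1$, so we may integrate twice.

(b) Let $a=\|w\|_r$ and $a'=\|w'\|_r$. If $aa'=0$, the two gaps are equal. Otherwise put $\tau=\frac1{2q}$, and consider the probability vectors $P_k=(d^k)^p$ and $Q_k=(d'^k)^p$. By (4), $|\theta^k|=aP_k^\tau$ and $|w^k|=aP_k^{1-\tau}$, and likewise for the second pair. Hence

$$Z(w',\theta)=\tfrac12(a-a')^2+aa'H(\tau),\qquad Z(w,\theta')=\tfrac12(a-a')^2+aa'H(1-\tau),$$

where $H(z)=1-\sum_kc_kP_k^zQ_k^{1-z}$. The sum is over those $k$ with $w^k,w'^k\ne0$, and $c_k$ is the cosine between these two blocks.

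Define $H_+$ by replacing $c_k$ with $\max(c_k,0)$. It is concave. On $[0,1]$ we have $0\le H_+\le H\le2H_+$, because $\sum_k|c_k|P_k^zQ_k^{1-z}\le1$. Since $1-\tau=\frac1s\cdot\tau+(1-\frac1s)\cdot1$, it follows that

$$H(\tau)\le2H_+(\tau)\le2sH_+(1-\tau)\le2sH(1-\tau).\qquad\square$$

**Theorem 1:** Let $1<p<\infty$, $0<\varepsilon<1$ and $J=\lceil\log(1/\varepsilon)\rceil$. From any $w_0$, possibly random, Algorithm 1 achieves

$$E\big(g(w_J)-g(w_*)\big)\le\varepsilon\,E\big(g(w_0)-g(w_*)\big).\tag{6}$$

The number of sample gradients it evaluates is

$$O\big((n+C_qF^{1/q}\kappa)\,J\big),\tag{7}$$

with an absolute implied constant. If $L_1=O(L/F)$, as for normalized kernels, then (7) also bounds the work as counted in [1], namely $n$ per full gradient and one per update of a single kernel.

*Proof.* Let $\theta_*=\nabla\Omega(w_*)$, so that $\nabla f(w_*)=-\lambda\theta_*$. Define the nonnegative convex functions

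$$A(w)=Z(w,\theta_*),\qquad B(\theta)=Z(w_*,\theta),\qquad D_t(w)=f_t(w)-f_t(w_*)-\langle\nabla f_t(w_*),w-w_*\rangle,$$

and $D=\frac1n\sum_tD_t$. Expanding the definitions, every pair $(w,\theta)$ satisfies

$$g(w)-g(w_*)=\lambda A(w)+D(w),\qquad\nabla B(\theta)=w-w_*,\qquad\langle\theta-\theta_*,w-w_*\rangle=A(w)+B(\theta).\tag{8}$$

Condition on the start of an epoch. Since $T$ is independent of the samples, we may run all $m$ steps and select $\omega_T$ afterwards. The update can be written as

$$\theta_{i+1}+h\lambda(\theta_{i+1}-\theta_*)=\theta_i-hu_i,\qquad u_i=\nabla D_t(\omega_i)-\nabla D_t(\omega_0)+\nabla D(\omega_0).\tag{9}$$

*One step.* Apply $B$ to both sides of (9). Bound the left side below by the tangent at $\theta_{i+1}$, and the right side above by Proposition 1(a). With (8), this gives

$$\rho B(\theta_{i+1})+h\lambda A(\omega_{i+1})\le B(\theta_i)-h\langle u_i,\omega_i-w_*\rangle+\tfrac{sh^2}2\|u_i\|_{2q}^2.\tag{10}$$

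Averaged over the sample $t$, the inner product is $\langle\nabla D(\omega_i),\omega_i-w_*\rangle\ge D(\omega_i)$.

For the last term, (2) shows that a gradient step of size $1/L_1$ in block $k$ lowers $D_t$ by at least $|\nabla_kD_t|^2/(2L_1)$. Since $D_t\ge0$, we get $|\nabla_kD_t|^2\le2L_1D_t$ for each $k$. Therefore

$$\|\nabla D_t\|_{2q}^2\le2F^{1/q}L_1D_t\le2MD_t,$$

and the same holds for $D$. As $u_i$ has three terms, the average of $\|u_i\|_{2q}^2$ is at most $6M(D(\omega_i)+2D(\omega_0))$. Since $3shM=\frac1{10}$, (10) becomes

$$E\big[\rho B(\theta_{i+1})+h\lambda A(\omega_{i+1})+\tfrac9{10}hD(\omega_i)\big]\le E\,B(\theta_i)+\tfrac h5D(\omega_0).$$

*One epoch.* Multiply by $\rho^i/h$ and sum over $0\le i<m$. The terms in $B$ telescope. Add $\lambda A(\omega_0)$ to both sides, use $1/\rho\ge\frac9{10}$, and drop the nonnegative terms of index $m$. With $\beta=\sum_{i<m}\rho^i$, we obtain

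$$\tfrac9{10}\sum_{i<m}\rho^i\,E\big[\lambda A(\omega_i)+D(\omega_i)\big]\le\lambda A(\omega_0)+\frac{B(\theta_0)}h+\frac\beta5D(\omega_0).$$

We have $\beta=\frac{\rho^m-1}{h\lambda}\ge\frac{20q-1}{h\lambda}$. So by Proposition 1(b), the first two terms on the right total at most $\frac{h\lambda+2s}{h\lambda}\lambda A(\omega_0)\le\frac\beta5\lambda A(\omega_0)$. Dividing by $\frac9{10}\beta$ and using (8),

$$E\big(g(\omega_T)-g(w_*)\big)\le\tfrac29\big(g(\omega_0)-g(w_*)\big).$$

Since $\frac29<\frac1e$, iterating over the $J$ epochs proves (6).

*Work.* By (5), $m=O(C_q(1+F^{1/q}\kappa_1))$. An epoch evaluates at most $n+2m$ sample gradients, which gives (7). In the count of [1], it costs at most $n+Fm$. If $F\kappa_1=O(\kappa)$, then $Fm=O(C_q(F+F^{1/q}\kappa))$. Finally $F\le F^{1/q}\kappa$, because $\kappa\ge F^{1/p}$. $\square$

### 3.3 Limits of the Original Statement

The algorithm of [1] starts with $d^k=1/F$. In each epoch it holds $d$ fixed and makes $T^k\ge1$ SVRG steps on the block $w^k$, with step size $0<h^k<\frac1{2L}$. It then resets $d$ by (3). The next result allows any such $h^k$ and $T^k$.

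**Proposition 2:** Let $1<p<\infty$ and $\gamma=\frac2{p+1}$. There is an instance with two normalized kernels on which the algorithm of [1] behaves as follows.

(a) From $w_0=w_*$, it violates (6) for every $\varepsilon$ and every number of epochs $J\ge1$.

(b) From every $w_0$ in a certain rectangle with nonempty interior, every run satisfies $g(w_J)-g(w_*)\ge c\gamma^{2J}$, where $c>0$ depends only on the instance.

Each $g_t(\cdot,d)$ is $L$-smooth and $\lambda$-strongly convex, both for the optimal $d$ and for every $d$ visited in these runs.

For $p\le2$ we have $\gamma^2\ge\frac49>\frac1e$, so (b) contradicts (6) for all small $\varepsilon$ when $J=\lceil\log(1/\varepsilon)\rceil$. This remains so if $w_0$ is drawn at random from the rectangle. It also remains so if $g(w_0)$ and $g(w_J)$ are evaluated at the algorithm's current coefficients, since the left side of (6) can only grow and the right side stays $O(\varepsilon)$.

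*Proof.* Take scalar blocks, $F=2$, $\lambda=1$, and an odd $n$ with $n^{2q-2}\ge2e$. Let $f_t(w)=-(\sigma_tw^1+w^2)$, where the signs $\sigma_t=\pm1$ sum to $1$. Then $\theta_*=(1/n,1)$. By (4), $w_*=(d_*^1/n,d_*^2)$ with $d_*^1/d_*^2=n^{2-2q}$. Set $L=2/d_*^1$.

The losses are linear, so the SVRG estimator is exact. A step on block $k$ is

$$w^k\leftarrow\Big(1-\frac{h^k}{d^k}\Big)w^k+\frac{h^k}{d^k}\,d^k\theta_*^k.$$

Whenever both coefficients are at least $d_*^1$, the stated smoothness and strong convexity hold, and $h^k<d^k$. Each coordinate then moves toward the *target* $(d^1/n,d^2)$ without passing it.

For $0\le z\le1$, let $\delta(z)$ be the positive vector with $\|\delta\|_p=1$ and $\delta^1/\delta^2=e^zd_*^1/d_*^2$. Then $\delta^1$ has positive derivative, $\delta^2$ is strictly decreasing, and $\delta^1<\frac12<\delta^2$. The rectangles

$$R(z)=\big[\delta^1(z)/n,\ 1/n\big]\times\big[\tfrac12,\ \delta^2(z)\big]$$

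shrink as $z$ grows, and $w_*$ is a corner of $R(0)$.

If $w\in R(z)$, then $e^zw_*^1/w_*^2\le w^1/w^2\le1$, so (3) gives $e^{\gamma z}d_*^1/d_*^2\le d^1/d^2\le1$. Hence both coefficients are at least $d_*^1$, and the target lies in $R(\gamma z)$. Every epoch after the first therefore maps $R(z)$ into $R(\gamma z)$.

The first epoch has target $(\frac1{2n},\frac12)\in R(1)$. From $w_0\in R(1)$, it ends in $R(z)$ with $z=1$. From $w_0=w_*$, both coordinates move strictly, so it ends in $R(z)$ for some $z>0$. In either case $w_J\in R(\gamma^Jz)$. Thus $w_J^1-w_*^1\ge c_0\gamma^Jz$, where $c_0=\min_{[0,1]}(\delta^1)'/n>0$.

Finally, Proposition 1(a) gives

$$0\le Z(w,\theta_*+u)\le A(w)-\langle u,w-w_*\rangle+\tfrac s2\|u\|_{2q}^2 .$$

Taking $w=w_J$ and $u=((w_J^1-w_*^1)/s,\,0)$ yields $g(w_J)-g(w_*)\ge(c_0\gamma^Jz)^2/(2s)>0$. This proves both claims. $\square$

The last result concerns the per-kernel count. Consider methods, possibly randomized, that start at $0$ and access the losses by paying $n$ for $\nabla f$ and $1$ for a block derivative $\nabla_kf_t$. Call such a method *zero-respecting* if it keeps each block at zero, in its queries and its output, until it has seen a nonzero derivative in that block. Algorithm 1 and the algorithm of [1], started at $0$, are of this kind.

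**Proposition 3:** Fix $p$ and any constant $C$. No zero-respecting method achieves (6) on all instances of Section 3.1, for all $\varepsilon$, with work at most $C(n+F^{1/q}\kappa)\lceil\log(1/\varepsilon)\rceil$.

*Proof.* Choose $N$ with $N/8\ge6C\lceil\log5N\rceil$, and let $\varepsilon=\frac1{5N}$. Take scalar blocks, $n=F$ and $\lambda=F^{-1/p}$, where $F\ge2N$ is so large that $\frac\lambda2N^{2/r}\le\frac1{4N}$. Draw distinct indices $k_1,\dots,k_N$ uniformly at random, and let every loss be

$$f_t(w)=\tfrac12(w^{k_1}-1)^2+\tfrac12\sum_{i=1}^{N-1}(w^{k_{i+1}}-w^{k_i})^2 .$$

With $d^k=F^{-1/p}$ we may take $L=5$. Then $F^{1/q}\kappa=5F$, so the allowed work is at most $NF/8$.

The initial gap is at most $g(0)=\frac12$. Setting all $w^{k_i}=1$ and the other blocks to zero shows that $g(w_*)\le\frac1{4N}$. If $w^{k_N}=0$, the Cauchy–Schwarz inequality gives $f(w)\ge\frac1{2N}$, so the gap at $w$ is at least $\frac1{4N}$.

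The method discovers $k_1,k_2,\dots$ in order, at most one per query. Given the history up to the discovery of $k_{i-1}$, the index $k_i$ is uniform among at least $F/2$ candidates. Block queries that miss $k_i$ have answers that do not depend on it, and a full gradient costs $F$. So, with conditional probability at least $\frac12$, finding $k_i$ costs more than $F/4$. An index that is never found counts as having infinite cost.

The number of these expensive stages thus stochastically dominates a binomial variable with parameters $N$ and $\frac12$. With probability at least $\frac12$ it is at least $N/2$, and then $k_N$ is not found within the allowed work. The expected final gap is therefore at least $\frac1{8N}>\frac\varepsilon2$, and (6) fails for some choice of the indices. $\square$
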